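# An elementary solution of the discrete-time $GI^X/Geo^Y/1$ queue with early arrival system

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gupta, Barbhuiya and Maity [14] expressed the steady-state queue-length distributions of the $GI^X/Geo^Y/1$ queue with early arrival system through the roots of a characteristic equation. We give a short, self-contained proof under their assumptions: arriving batches have maximal size $b$, the service probability per slot lies in $(0,1)$, and the traffic intensity is below one. A maximum principle reduces the balance equations to a linear recurrence of order $b$. Existence and uniqueness of the stationary distribution, the number of roots and the formulas then follow, without Rouché's theorem, Wiener–Hopf factorization or limit theorems for Markov chains. The formulas of [14] require distinct roots. We show that a root can be repeated, and cover that case too.

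**Keywords:** Batch arrival, Discrete-time queue, Early arrival system, Linear recurrence, Maximum principle

## 1 Introduction

Bulk queues with renewal input and memoryless service were treated by Bhat [3] through fluctuation theory and by Dukhovny [9] through a Riemann boundary value problem. For the $GI^X/M^Y/1$ queue, Economou and Fakinos [10] found the pre-arrival probability generating function (pgf), and Cordeau and Chaudhry [8] inverted it using roots. Barbhuiya and Gupta applied difference equations to this queue [1] and to its discrete-time version with late arrivals [2]. Gupta, Barbhuiya and Maity [14] then solved the early arrival system (EAS), which is our subject.

The derivation in [14] transforms the balance equations, substitutes an operator for the transform variable, solves two difference equations of possibly infinite order, and fits the boundary equations. It takes the location of the roots from [2] and assumes that a steady state exists. Two shorter routes to pre-arrival probabilities are known for queues of this kind. One counts the roots, normally by Rouché's theorem, and tries a combination of their powers in the embedded Markov chain; see Chaudhry and Kim [6], and also [7]. Markov chain theory then identifies the trial solution with the steady state. The other represents the queue length as the maximum of a random walk and identifies a Wiener–Hopf factor [12, Ch. XII]. Both need a further argument for arbitrary epochs.

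The present paper contributes the following. (*i*) We prove the result of [14], including the root count and the existence and uniqueness of the stationary distribution, from one observation: a decaying solution of the pre-arrival equation is determined by $b$ values, which can be chosen freely. Apart from elementary facts about series, we use only the general solution of a finite linear recurrence. (*ii*) We obtain both epochs from a single identity, with no transform in the supplementary variable and no boundary equations to fit. (*iii*) We remove the tacit assumption that the roots are distinct.

The ingredients have precedents. Uniqueness by a maximum argument appears in Feller's treatment of the generalized ruin problem [11, Sec. XIV.8], and monotone iteration is standard in matrix-geometric theory [15]. The closest idea is due to Gail, Hantler and Taylor [13], who analyse chains of $M/G/1$ and $G/M/1$ type through the shift operator on a space of solutions of Wiener–Hopf equations. The coefficients $h_i$ below are the classical ladder-height probabilities, and the product form (13) is the classical one for walks with steps bounded on one side [12, Ch. XII]. None of these works is needed for the proof. What we offer is the short argument that results from combining these ideas.

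Section 2 fixes the model, and Section 3 contains the whole proof, ending with the theorem and an example. Sections 4 and 5 treat special cases and the continuous-time limit. A numerical check and a conclusion close the paper.

## 2 Model description

We keep the notation of [14], in which $A$ and $Y$ denote both random variables and their pgfs. Inter-arrival times are distributed as $A\ge1$, with $a_k=P(A=k)$ and finite mean $1/\lambda$. An arriving batch has size $X\in\{1,\dots,b\}$, with $g_i=P(X=i)$, $g_b>0$, pgf $G$ and mean $\bar g$. In each slot a service is completed with probability $\mu\in(0,1)$. It removes $Y\ge1$ customers, or all of them if fewer are present, where $Y$ has finite mean $\bar y$. All these variables are independent, and
$$\rho=\frac{\lambda\bar g}{\mu\bar y}<1 .$$
The capacity $C$ offered in one slot is therefore $Y$ with probability $\mu$ and $0$ otherwise. Its pgf is
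$$B(s)=1-\mu+\mu Y(s).$$

At a slot boundary, let $n$ be the queue length and $u\ge0$ the remaining inter-arrival time. Under EAS the arrival in a slot precedes the service, so the transitions are
$$(n,u)\to\big((n-C)^+,\,u-1\big)\quad(u\ge1),\qquad (n,0)\to\big((n+X-C)^+,\,A-1\big).$$
A *steady state* is a stationary probability distribution $p_n(u)$ of this chain. Any limiting distribution, as used in [14], is one. This definition also covers periodic input, for which a limit need not exist. The distributions at arbitrary and pre-arrival epochs are
$$p_n=\sum_{u\ge0}p_n(u),\qquad p_n^-=\frac{p_n(0)}{\sum_{i\ge0}p_i(0)} .$$

## 3 Analysis of the model

Let $\mathcal X$ and $\mathcal C$ be the linear maps that move a mass distribution on $\{0,1,\dots\}$ along $n\mapsto n+X$ and $n\mapsto(n-C)^+$. Both preserve non-negativity and total mass. Write $\mathbf p(u)=(p_n(u))_{n\ge0}$ and $x=\mathbf p(0)$. The balance equations, (4)–(6) in [14], read
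$$\mathbf p(u)=\mathcal C\big(\mathbf p(u+1)+a_{u+1}\mathcal Xx\big),\qquad u\ge0. \tag{1}$$
Iterating $m$ times leaves the remainder $\mathcal C^m\mathbf p(u+m)$, whose mass tends to zero. Hence
$$\mathbf p(u)=\sum_{k\ge1}a_{u+k}\,\mathcal C^k\mathcal Xx,\qquad u\ge0. \tag{2}$$
Summing masses over $u$ shows that $x$ has mass $\lambda$. Conversely, if $x\ge0$ has mass $\lambda$ and satisfies the case $u=0$ of (2), then (2) defines a probability distribution satisfying (1). In the case $u=0$ the two sides automatically have equal mass, so only the components $n\ge1$ need checking.

Put $x_n=0$ for $-b<n<0$, and let $W_k$ be the total capacity offered in $k$ slots. Then
$$(\mathcal C^k\mathcal Xx)_n=E\,x_{n+W_k-X},\qquad n\ge1. \tag{3}$$
With $Z=W_A-X$, steady states therefore correspond one-to-one to non-negative sequences $(x_n)_{n>-b}$ such that
$$x_n=E\,x_{n+Z},\qquad n\ge1, \tag{4}$$
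$$x_{-1}=\dots=x_{1-b}=0,\qquad \sum_{n\ge0}x_n=\lambda. \tag{5}$$
To solve (4) we shall use only that $Z$ is an integer with
$$Z\ge-b,\qquad P(Z=-b)=g_bA(1-\mu)>0,\qquad EZ=\frac{\mu\bar y}{\lambda}-\bar g>0. \tag{6}$$
The characteristic equation of [14] is $F(s)=0$, where
$$F(s)=s^b\big(1-Es^Z\big)=s^b-A(B(s))\sum_{i=1}^bg_is^{b-i},\qquad |s|<1. \tag{7}$$

### 3.1 Steady-state distribution at pre-arrival and arbitrary epochs

Let $V$ be the space of complex sequences $(x_n)_{n>-b}$ that satisfy (4) and tend to zero. We call $x_{1-b},\dots,x_0$ the *initial values*.

**Step 1.** *Each choice of initial values belongs to exactly one $x\in V$. This $x$ is summable, and it is non-negative if its initial values are.*

Suppose that a non-zero $x\in V$ has zero initial values. Let $n\ge1$ be the first index at which $|x_n|$ is maximal. Then $|x_{n-b}|<|x_n|$. Since $P(Z=-b)>0$, we get $|x_n|\le E|x_{n+Z}|<|x_n|$, which is absurd. This proves uniqueness.

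For existence, by linearity we may take initial values in $[0,1]$. The function $Es^Z$ equals $1$ at $s=1$ and has left derivative $EZ>0$ there, so $E\theta^Z<1$ for some $\theta\in(0,1)$. Start with $x_n=0$ for $n\ge1$, and repeatedly replace $x_n$ by $Ex_{n+Z}$ for all $n\ge1$ at once. This operation preserves order and its first application lowers no entry, so the iterates increase. They never exceed $\theta^n$, because $E\theta^{n+Z}\le\theta^n$. By monotone convergence their limit satisfies (4), and $0\le x_n\le\theta^n$. This proves Step 1.

In particular, the elements of $V$ with $x_{-1}=\dots=x_{1-b}=0$ are the multiples of one non-zero, non-negative, summable sequence. Exactly one of them satisfies (5), so **the steady state exists and is unique**.

**Step 2.** *$V$ is the solution space of a linear recurrence of order $b$. Its characteristic roots are non-zero, and they are exactly the zeros of $F$ in $|s|<1$, with the same multiplicities.*

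By Step 1, $x_1$ is a linear function of the initial values on $V$, say $x_1=\sum_{i=1}^bh_ix_{1-i}$. The shift $(x_n)\mapsto(x_{n+1})$ maps $V$ into itself, so every $x\in V$ satisfies
$$x_n=h_1x_{n-1}+\dots+h_bx_{n-b},\qquad n\ge1. \tag{8}$$
Conversely, a solution of (8) coincides with the element of $V$ having the same initial values.

Let $R(s)=s^b-\sum_ih_is^{b-i}$. The initial values $(1,0,\dots,0)$ give $h_b=Ex_{1+Z}\ge P(Z=-b)$, so $R(0)\ne0$. Also $F(0)=-P(Z=-b)\neq0$. For $s\ne0$, substituting $x_n=s^n$ in (8) and, when $|s|<1$, in (4) leaves the respective differences
$$s^{n-b}R(s)\qquad\text{and}\qquad s^{n-b}F(s).$$
Fix $r\ne0$ and $m\ge1$, and consider the sequences
$$n\mapsto \frac{d^l}{ds^l}\,s^n\Big|_{s=r},\qquad 0\le l<m. \tag{9}$$
Differentiate the two differences, termwise in the case of the power series. The sequences (9) all satisfy (8) if and only if $R$ vanishes to order at least $m$ at $r$. They all lie in $V$ if and only if $|r|<1$ and $F$ vanishes to order at least $m$ at $r$. Since $V$ is the solution space of (8), these conditions are equivalent. This proves Step 2.

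Thus **$F$ has exactly $b$ zeros $r_1,\dots,r_b$ in the open unit disc**, counted with multiplicity.

**Step 3.** *The two distributions.*

Suppose first that the roots are distinct. The sequences $(r_j^n)$ then form a basis of the solutions of (8). The steady state therefore has $x_n=\sum_jc_jr_j^n$ for $n>-b$, and the $c_j$ are the unique solution of (5), that is, of
$$\sum_{j=1}^b\frac{c_j}{r_j^{\,i}}=0\quad(1\le i\le b-1),\qquad \sum_{j=1}^b\frac{c_j}{1-r_j}=\lambda. \tag{10}$$
This gives $p_n^-=x_n/\lambda$. Summing (2) over $u$ and using (3) gives
$$p_n=\sum_{k\ge1}P(A\ge k)\,E\,x_{n+W_k-X},\qquad n\ge1. \tag{11}$$
For $0<|s|<1$ we have $|B(s)|<1$. With $s^n$ in place of $x_n$, the right side of (11) becomes
$$s^nG(1/s)\,B(s)\,\frac{1-A(B(s))}{1-B(s)}=\psi(s)s^n+\frac{s^{n-b}B(s)}{1-B(s)}\,F(s), \tag{12}$$
where
$$\psi(s)=\frac{\big(1-\mu+\mu Y(s)\big)\big(G(1/s)-1\big)}{\mu\big(1-Y(s)\big)} .$$
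The last term of (12) vanishes at each $r_j$. Hence $p_n=\sum_jc_j\psi(r_j)r_j^n$ for $n\ge1$, and normalization gives $p_0$.

If roots are repeated, a basis is formed by the sequences (9), with $m$ the multiplicity of $r$. The last term of (12) vanishes to order at least $m$ at $r$, and the series in (5), (11) and $\sum_{n\ge1}s^n$ may be differentiated termwise in $s$. So the same argument works under the following convention.

> **(D)** If a root $r$ occurs $m$ times among $r_1,\dots,r_b$, then in every sum $\sum_jc_jf(r_j)$ the $m$ values $f(r)$ are replaced by $f(r),f'(r),\dots,f^{(m-1)}(r)$.

We have proved the following.

**Theorem.** *Under the assumptions of Section 2, the queue has exactly one steady state. The function $F$ has exactly $b$ zeros $r_1,\dots,r_b$ in $|s|<1$, counted with multiplicity, and none of them is $0$. If they are distinct, then (10) has a unique solution $c_1,\dots,c_b$, and*
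$$p_n^-=\frac1\lambda\sum_{j=1}^bc_jr_j^n\quad(n\ge0),$$
$$p_n=\sum_{j=1}^bc_j\,\psi(r_j)\,r_j^n\quad(n\ge1),\qquad p_0=1-\sum_{j=1}^bc_j\,\frac{r_j\,\psi(r_j)}{1-r_j}.$$
*If they are not distinct, the same statements hold under convention (D).*

For distinct roots these are formulas (23)–(25) of [14], and (10) is the system (20)–(21) there.

The recurrence also makes it unnecessary to solve (10). By (5) and (8), $\big(1-\sum_ih_iz^i\big)\sum_{n\ge0}x_nz^n=x_0$. Whatever the multiplicities, it follows that
$$\sum_{n\ge0}p_n^-z^n=\prod_{j=1}^b\frac{1-r_j}{1-r_jz},\qquad |z|\le1. \tag{13}$$
For distinct roots, partial fractions give
$$c_j=\lambda(1-r_j)\prod_{i\ne j}\frac{r_j(1-r_i)}{r_j-r_i}. \tag{14}$$

**Example:** Repeated roots do occur. Take geometric inter-arrival times with $\lambda=19/147$, together with $\mu=1/2$, $Y(s)=s$ and $(g_1,g_2,g_3)=(6,12,1)/19$. Then $\rho=22/49$ and
$$F(s)=\frac{(1-s)(2s-1)(8s+1)^2}{166-128s},$$
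so $r_1=1/2$ and $r_2=r_3=-1/8$. Without (D), the first two equations of (10) force $c_1=c_2+c_3=0$, which contradicts the third. Formula (13) gives
$$p_n^-=\frac{81}{3200}\left[16\Big(\frac12\Big)^n+(5n+9)\Big(-\frac18\Big)^n\right],\qquad n\ge0 .$$

## 4 Special cases

- For the $GI^X/Geo/1$ queue of [4, 16], put $Y(s)=s$ in the theorem. The roots are then those of $s^b=A(1-\mu+\mu s)\sum_ig_is^{b-i}$ in the open unit disc.

- For the $GI/Geo^Y/1$ queue, $b=1$. There is one root $r$, and $c_1=\lambda(1-r)$. Thus
$$p_n^-=(1-r)r^n\quad(n\ge0),\qquad p_n=\frac{\lambda(1-r)^2B(r)}{\mu(1-Y(r))}\,r^{n-1}\quad(n\ge1).$$

- For the $GI/Geo/1$ queue of [5], the last formula becomes $p_n=(\lambda/\mu)(1-r)(1-\mu+\mu r)r^{n-1}$.

## 5 Results for the continuous-time $GI^X/M^Y/1$ queue

Let $\widehat A>0$ have mean $1/\widehat\lambda$ and Laplace–Stieltjes transform $A^*$, and assume $\widehat\lambda\bar g<\widehat\mu\bar y$. For a small slot length $\Delta$, take $A=\lceil\widehat A/\Delta\rceil$ and $\mu=\widehat\mu\Delta$. As $\Delta\to0$ we have $\lambda/\Delta\to\widehat\lambda$, and bounded convergence gives
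$$A(B(s))\to A^*\big(\widehat\mu(1-Y(s))\big),\qquad 0\le s\le1.$$
Hence $Z$ converges in law to an integer variable $\widehat Z\ge-b$ with $P(\widehat Z=-b)=g_bA^*(\widehat\mu)>0$ and $E\widehat Z=\widehat\mu\bar y/\widehat\lambda-\bar g>0$. Steps 1 and 2 apply to $\widehat Z$. Therefore
$$s^b=A^*\big(\widehat\mu(1-Y(s))\big)\sum_{i=1}^bg_is^{b-i}$$
has exactly $b$ roots $\widehat r_j$ in the open unit disc, none of them $0$.

A number $\theta\in(0,1)$ with $E\theta^{\widehat Z}<1$ serves in Step 1 for all small $\Delta$. For fixed initial values in $[0,1]$, the solutions are thus bounded by $\theta^n$. By dominated convergence, each of their pointwise limit points is a decaying solution of (4) for $\widehat Z$. That solution is unique, so the solutions converge. Consequently the $h_i$ converge, and $r_j\to\widehat r_j$ after suitable labelling.

If the $\widehat r_j$ are distinct, then $c_j/\Delta\to\widehat c_j$, given by (14) with $\widehat\lambda$ and $\widehat r_j$. The theorem now yields
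$$p_n^-\to\frac1{\widehat\lambda}\sum_{j=1}^b\widehat c_j\,\widehat r_j^{\,n}\quad(n\ge0),\qquad p_n\to\sum_{j=1}^b\widehat c_j\,\frac{G(1/\widehat r_j)-1}{\widehat\mu\big(1-Y(\widehat r_j)\big)}\,\widehat r_j^{\,n}\quad(n\ge1),$$
and likewise for $p_0$. These are the continuous-time formulas of [1], as recovered in [14, Sec. 5].

## 6 Numerical results

The worked example in [14] has geometric inter-arrival times with $\lambda=0.2$, and $\mu=0.5$, $G(s)=0.4s+0.3s^2+0.3s^3$, $Y(s)=0.4s+0.6s^2$. The roots reported there are $0.603819$ and $-0.183817\pm0.263763i$. Expanding $R(s)=\prod_j(s-r_j)$ gives $(h_1,h_2,h_3)\approx(0.2362,\,0.1186,\,0.0624)$. By (13), $p_0^-=1-h_1-h_2-h_3$, and the remaining probabilities follow from (8).

| $n$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $p_n^-$ from (8) | 0.5828 | 0.1376 | 0.1016 | 0.0767 |
| $p_n^-$ in [14] | 0.582779 | 0.137643 | 0.101641 | 0.076705 |

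## 7 Conclusion

For the stable $GI^X/Geo^Y/1$ queue under EAS with arrival batches of maximal size $b$, the decaying solutions of the pre-arrival equation form a shift-invariant space of dimension $b$. This fact gives the unique steady state, counts the characteristic roots, and explains why their powers suffice. It yields the formulas of [14] when the roots are distinct, and their differentiated form when they are not.

## References

[1] F. P. Barbhuiya and U. C. Gupta. A difference equation approach for analysing a batch service queue with the batch renewal arrival process. *Journal of Difference Equations and Applications*, 25:233–242, 2019.

[2] F. P. Barbhuiya and U. C. Gupta. Discrete-time queue with batch renewal input and random serving capacity rule: $GI^X/Geo^Y/1$. *Queueing Systems*, 91:347–365, 2019.

[3] U. N. Bhat. Imbedded Markov chain analysis of single server bulk queues. *Journal of the Australian Mathematical Society*, 4:244–263, 1964.

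[4] M. L. Chaudhry and U. C. Gupta. Queue-length and waiting-time distributions of discrete-time $GI^X/Geom/1$ queueing systems with early and late arrivals. *Queueing Systems*, 25:307–324, 1997.

[5] M. L. Chaudhry, U. C. Gupta and J. G. C. Templeton. On the relations among the distributions at different epochs for discrete-time $GI/Geom/1$ queues. *Operations Research Letters*, 18:247–255, 1996.

[6] M. L. Chaudhry and J. J. Kim. Analytically elegant and computationally efficient results in terms of roots for the $GI^X/M/c$ queueing system. *Queueing Systems*, 82:237–257, 2016.

[7] M. L. Chaudhry, J. J. Kim and A. D. Banik. Analytically simple and computationally efficient results for the $GI^X/Geo/c$ queues. *Journal of Probability and Statistics*, 2019.

[8] J. L. Cordeau and M. L. Chaudhry. A simple and complete solution to the stationary queue-length probabilities of a bulk-arrival bulk-service queue. *INFOR*, 47:283–288, 2009.

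[9] A. Dukhovny. $GI^X/M^Y/1$ systems with resident server and generally distributed arrival and service groups. *Journal of Applied Mathematics and Stochastic Analysis*, 9:159–170, 1996.

[10] A. Economou and D. Fakinos. On the stationary distribution of the $GI^X/M^Y/1$ queueing system. *Stochastic Analysis and Applications*, 21:559–565, 2003.

[11] W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. I, 3rd ed. Wiley, 1968.

[12] W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, 1971.

[13] H. R. Gail, S. L. Hantler and B. A. Taylor. Spectral analysis of $M/G/1$ and $G/M/1$ type Markov chains. *Advances in Applied Probability*, 28:114–165, 1996.

[14] U. C. Gupta, F. P. Barbhuiya and A. Maity. A discrete-time $GI^X/Geo^Y/1$ queue with early arrival system. arXiv:1904.10192, 2019.

[15] M. F. Neuts. *Matrix-Geometric Solutions in Stochastic Models*. Johns Hopkins University Press, 1981.

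[16] B. Vinck and H. Bruneel. Analyzing the discrete-time $G^{(G)}/Geo/1$ queue using complex contour integration. *Queueing Systems*, 18:47–67, 1994.
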